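# Cutoff and non asymptotic burn-in times for subcritical Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long a Hawkes process must run before it is close to stationarity in variation distance. We first consider uniformly subcritical nonlinear networks with bounded memory, bounded total interaction and intensities bounded below. If the intensities are also bounded above, the distance falls from nearly 1 to nearly 0 within a window that depends neither on the number of nodes nor on the initial past. For excitatory networks started empty, with bounded or unbounded intensities, we locate the fall from the mean intensities alone, up to an additive constant in the linear case. For one linear node with an arbitrary reproduction measure, we obtain two-sided bounds and a necessary and sufficient condition for cutoff as the baseline grows. For homogeneous linear models with exponential tails, the burn-in time is asymptotically half the extinction time.

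*Mathematics Subject Classification:* 60G55.

*Key words and phrases:* Hawkes processes, cutoff phenomenon, approximate simulation, extinction time.

## Introduction

The processes of Hawkes (1971) describe events that trigger one another, and their nonlinear versions also allow inhibition. Most of the theory concerns the stationary regime. A simulation, however, starts from a given past, usually the empty one, and discards an initial period of length $a$. Answering a question of Brémaud, Reynaud-Bouret & Roy (2006) bounded the resulting variation distance by $\mathbb P(T_e>a)$, where $T_e$ is the extinction time of the families of the missing ancestors. They suspected that their estimates were not sharp. The results of Brémaud & Massoulié (1996), Brémaud, Nappo & Torrisi (2002), Møller & Rasmussen (2006) and Karabash (2012) rest on the same kind of coupling. Later works use regeneration (Costa, Graham, Marsalle & Tran 2020, Graham 2021) or Lyapunov functions (Dion, Lemler & Löcherbach 2021). These methods give upper bounds, and to our knowledge the true burn-in time has not been determined.

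We show that equilibrium is reached abruptly, and that this can happen long before the coupling succeeds. Under assumptions (A1)–(A3) below, Theorem 2.2 bounds the width of the transition. The bound is a constant for bounded intensities and any past. It is $O(\log\log d)$ for unbounded intensities on $d$ nodes started empty. The network may be directed, dense and partly inhibitory, and the contraction rate may be any number below 1. Theorem 3.1 locates the transition for excitatory networks started empty: it occurs when the Euclidean norm of the bias of the mean intensities reaches the noise level. Theorem 3.2 treats one linear node with no assumption of density or bounded support.

Such an abrupt transition is called a cutoff. The model for Theorem 3.1 is the theorem of Lubetzky & Sly (2017), which locates the cutoff of the Ising dynamics on any graph through the sum of squared magnetizations. It requires a sufficiently high temperature, as does the result of Yang & Sly (2026) on the Potts model. Pedrotti & Salez (2025, 2026) derive cutoff for Markov processes from Poincaré inequalities out of equilibrium, and our passage from variances to a window is adapted from their approach. Our main task is to obtain the variance bounds from subcriticality. To do so, we replace the cluster of an added point by a single line of descent, and we show that this line changes the law of the recent past by a density with bounded moments, however long the line is.

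### The model

A site is a pair $x=(i,t_x)\in\{1,\dots,d\}\times\mathbb R$, and $dx$ is the product of the counting and Lebesgue measures. A configuration $N=(N_i)$ is a locally finite point measure on the sites. We write $N_{<t}$ for its restriction to times smaller than $t$, and $\mathcal S_a=\{x:a<t_x\le a+1\}$. The intensity at $y=(j,t)$ is

$$\Lambda(y,N)=\phi_j\Big(\sum_i\int_{(-\infty,t)}h_{ij}(t-s)\,N_i(ds)\Big).$$

For a nonnegative matrix, $\|\cdot\|$ denotes the largest of all row sums and column sums. It is submultiplicative and dominates the operator norm associated with the Euclidean norm $|\cdot|$. We fix $0<p<1$ and $K\ge1$. Except in Section 3.2 and in the one-node statements of Section 3.3, we assume the following.

- **(A1)** Each $h_{ij}$ is real valued and vanishes outside $(0,1)$. Each $\phi_j$ is 1-Lipschitz.
- **(A2)** The matrices $H=(\int|h_{ij}|)$ and $B=(\sup|h_{ij}|)$ satisfy $\|B\|\le K$ and $\|H^\ell\|\le Kp^\ell$ for all $\ell\geq 0$.
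- **(A3)** For some $\lambda\ge1/K$ and all $j$, one has $\phi_j\ge\lambda$ and $\phi_j(0)\le K\lambda$.

The memory length and the Lipschitz constant are normalized by scaling. For a single network with bounded kernels, (A2) holds for some $p,K$ exactly when $H$ has spectral radius less than 1, which is the classical stability condition. **Constants $C$ depend only on $p$, $K$ and their subscripts**, and never on $d$ or $\lambda$. The size of the system is $n=d\lambda$.

The network is *excitatory* if $h_{ij}\ge0$ and the $\phi_j$ are nondecreasing. It is *linear* if moreover $\phi_j(u)=\phi_j(0)+u$ for $u\ge0$.

### The basic coupling

Let $\mathbb P_{s,\omega}$ be the law of the process that equals $\omega$ up to time $s$ and has intensity $\Lambda$ afterwards. It is built by keeping the atoms $(y,v)$ of a unit Poisson measure for which $0\le v\le\Lambda(y,N)$. There is no explosion, and as $s\to-\infty$ the law $\mathbb P_{s,\emptyset}$ converges in variation on bounded intervals to the stationary law $\mathbb P_\pi$ (Brémaud & Massoulié 1996).

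For $x=(i,s)$ and $y=(j,t)$, put $h(x,y)=|h_{ij}(t-s)|$. The following standard property is immediate from the construction.

**Proposition 0.1** (Coupling property). *Let $\tilde\Lambda$ be a predictable intensity with $|\tilde\Lambda(y,\cdot)-\Lambda(y,\cdot)|\le g(y)$, where $g$ is deterministic and bounded. Build $N$ and $\tilde N$ after time $s$ from the same Poisson measure, with intensities $\Lambda(y,N)$ and $\tilde\Lambda(y,\tilde N)$. After $s$, the discrepancy process $D=|\tilde N-N|$ has intensity at most $g(y)+\int h(x,y)D(dx)$. If the network is excitatory, $\tilde\Lambda=\Lambda$, and $\tilde N\ge N$ up to time $s$, then $\tilde N\ge N$ at all times.*

### The burn-in time

For $a\ge0$, let $\Delta_\omega(a)$ be the variation distance between the laws of $N_{|(a,\infty)}$ under $\mathbb P_{0,\omega}$ and $\mathbb P_\pi$. It is nonincreasing in $a$. By (A1), it equals the distance between the laws of $N_{|(a,a+1]}$. The burn-in time is

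$$t_\omega(\varepsilon)=\inf\{a\ge0:\Delta_\omega(a)\le\varepsilon\}.$$

We omit $\omega$ when it is empty. A sequence of models has a *cutoff* if $t_\omega(\varepsilon)/t_\omega(1-\varepsilon)\to1$ for all $0<\varepsilon<1/2$.

If two laws $\mathbb P,\mathbb P'$ are at distance $\Delta$, then every square integrable $F$ satisfies

$$(1-\Delta)(\mathbb EF-\mathbb E'F)^2\le2\Delta\,(\operatorname{Var}F+\operatorname{Var}'F).\tag{0.1}$$

This is the Cauchy–Schwarz inequality for $\int(F-c)\,d(\mathbb P-\mathbb P')$, where $c$ is the midpoint of the two means.

Section 1 studies the effect of one added point. Section 2 deduces a dimension free estimate of this effect, and then the cutoff window. Section 3 computes burn-in times.

## 1 Study of one added point

### 1.1 Number of discrepancies

Write $hf(x)=\int h(x,y)f(y)dy$. Let $h^\ell$ be the iterated kernels and $R=\sum_{\ell\ge1}h^\ell$. The integral of $h^\ell$ in either variable is at most $Kp^\ell$. For $x,y$ on nodes $i,j$, the kernel $h^\ell(x,y)$ is at most $(H^{\ell-1}B)_{ij}$ and vanishes unless $0<t_y-t_x<\ell$. For $w\ge0$, set $M_w=\sum_{\ell>w}H^{\ell-1}B$. Then

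$$R(x,y)\le(M_w)_{ij}\ \text{ if }t_y-t_x\ge w,\qquad\|M_w\|\le Cp^w.\tag{1.1}$$

The next result is a multitype form of Proposition 2.1 of Reynaud-Bouret & Roy (2006).

**Proposition 1.1.** *There is $z=z(p,K)>0$ with the following property. Let $D$ be a point process, empty before some time, with no simultaneous points and with intensity at most $\nu(y)+\int h(x,y)D(dx)$, where $\nu$ is deterministic and bounded. If $0\le f\le1$ has bounded support, then*

$$\log\mathbb E\,e^{z\int f\,dD}\le C\int\nu(x)\tilde f(x)dx,\qquad\text{where }\tilde f=\sum_{\ell\ge0}p^{-\ell/2}h^\ell f.$$

*Proof.* We have $\tilde f\le K/(1-\sqrt p)$, so we can choose $z$ such that $e^{z\tilde f}-1\le z\tilde f/\sqrt p$. Let $\Lambda^D$ be the intensity of $D$. Since $\tilde f=f+h\tilde f/\sqrt p$,

$$\int(e^{z\tilde f}-1)\Lambda^Ddy\le\frac z{\sqrt p}\int\nu\tilde f\,dy+z\int(\tilde f-f)\,dD.$$

The exponential supermartingale $\exp\big(z\int\tilde f\,dD-\int(e^{z\tilde f}-1)\Lambda^Ddy\big)$ has expectation at most 1, and the result follows. ∎

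We need two consequences. First suppose that $\sum_j\nu(j,t)\le K$ for all $t$. If $f$ is the indicator of a time interval $J$, then $h^\ell f$ is at most $Kp^\ell$ and lives on an interval of length $|J|+\ell$. Hence

$$\mathbb E\,e^{zD(J)}\le e^{C(|J|+1)}.\tag{1.2}$$

Next take $D=N$ under $\mathbb P_{s,\emptyset}$, with $\nu=K\lambda$ and $f=h(\cdot,y)/K$. As $\int\tilde f\le C$, we get $\mathbb E\,e^{z\Lambda(y,N)/K}\le e^{C\lambda}$. Put

$$Y_t=\lambda^{-1}\max_j\Lambda((j,t),N)\ge1,\qquad L_d=1+\lambda^{-1}\log d.$$

Jensen's inequality and a union bound give, under $\mathbb P_{s,\emptyset}$,

$$\mathbb E\Lambda(y,N)\le C\lambda,\qquad\|Y_t\|_k\le C_kL_d\quad(k\ge1).\tag{1.3}$$

### 1.2 Cost of a lasting perturbation

Consider two non explosive laws on a bounded time interval, with intensities $\Lambda_1,\Lambda_2\ge1/K$. Suppose that, on every path, $\sum_j|\Lambda_2-\Lambda_1|(j,t)\le\Gamma(t)$ for a bounded deterministic $\Gamma$. With $v=\Lambda_2/\Lambda_1-1$, the density of the second law with respect to the first is

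$$Z=\prod_{y\in N}(1+v(y))\,\exp\Big(-\int v\Lambda_1\,dy\Big)$$

(Brémaud 1981). Thus $Z^q$ is a nonnegative local martingale started at 1, multiplied by $\exp\int[(1+v)^q-1-qv]\Lambda_1dy$. For $q\ge2$ the bracket is at most $C_q(v^2+|v|^q)$, so

$$\|Z\|_q\le\exp\Big(C_q\int(\Gamma^2+\Gamma^q)\,dt\Big).\tag{1.4}$$

This bound grows exponentially with the duration of the perturbation. The growth disappears if only the last unit of time is observed.

**Proposition 1.2.** *Let $\tilde\Lambda\ge\lambda$ be as in Proposition 0.1, with $\sum_jg(j,t)\le K$ for all $t$. Let $N$ and $\tilde N$ have the same past $\omega$ up to time $s$. If $T>s$ and $f\ge0$ depends only on the points in $(T-1,T]$, then for $1<r\le2$,*

$$\mathbb Ef(\tilde N)\le C_r\big(\mathbb Ef(N)^r\big)^{1/r}.$$

*Proof.* Use the basic coupling. For $\ell\ge1$, let $D_\ell$ be the number of discrepancies in $(T-\ell-1,T-\ell]$. Fix an integer $m$, and let $\tau$ be the smallest $\ell$ with $D_\ell\le m$. It is finite because there is no discrepancy before $s$. By (1.2),

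$$\mathbb P(\tau\ge\ell)\le\mathbb P\big(D_1+\dots+D_{\ell-1}\ge m(\ell-1)\big)\le e^{C\ell-zm(\ell-1)}.$$

Let $\kappa=\sqrt r$, and let $q\ge2$ be its conjugate exponent. Fix $\ell$, and condition on the $\sigma$-field $\mathcal G_u$ generated by the Poisson measure up to the deterministic time $u=\max(s,T-\ell)$.

As functions of a future path $\eta$, the two intensities are $\tilde\Lambda(y,\tilde N_{\le u}+\eta)$ and $\Lambda(y,N_{\le u}+\eta)$. They differ by at most $g(y)+\int_{t_x\le u}h(x,y)D(dx)$. On the event $\{D_\ell\le m\}\in\mathcal G_u$, we may therefore apply (1.4) on $(u,T]$ with $\Gamma=K+Km\mathbb 1_{(u,u+1]}$.

Either $u\le T-1$ or the two pasts agree. In both cases $f$ is the same function of the future path for the two processes. On $\{D_\ell\le m\}$, Hölder's inequality then gives

$$\mathbb E[f(\tilde N)^\kappa\mid\mathcal G_u]\le C_{m,r}\,e^{C_r\ell}\,\mathbb E[f(N)^r\mid\mathcal G_u]^{1/\kappa},$$

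where the rate $C_r$ does not depend on $m$. By the inequalities of Hölder and Jensen,

$$\begin{aligned}\mathbb Ef(\tilde N)&\le\sum_{\ell\ge1}\mathbb P(\tau\ge\ell)^{1/q}\,\mathbb E\big[f(\tilde N)^\kappa\mathbb 1_{D_\ell\le m}\big]^{1/\kappa}\\&\le C_{m,r}\big(\mathbb Ef(N)^r\big)^{1/r}\sum_{\ell\ge1}e^{C_r\ell-zm(\ell-1)/q}.\end{aligned}$$

The series converges when $m=m(p,K,r)$ is large enough. ∎

### 1.3 Reduction to a single line of descent

A *window function at $T$* is a function $F$ of the points in $(T-1,T]$ that is either bounded or of the form $\int f\,dN$ with $f$ bounded. For $t\le T$ and $y=(j,t)$, define

$$V_t(\omega)=\mathbb E_{t,\omega}F,\qquad\nabla_yF(\omega)=V_t(\omega_{<t}+\delta_y)-V_t(\omega_{<t}).$$

Both depend only on the points of $\omega$ in $(t-1,t]$. Moreover $\nabla F$ is bounded, since in the second case Proposition 0.1 gives

$$\Big|\nabla_x\int f\,dN\Big|\le(|f|+R|f|)(x).\tag{1.5}$$

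Suppose that $\omega$ has no point after $s$. Conditioning on the first new point shows that $t\mapsto V_t(\omega)$ is absolutely continuous on $[s,T]$, with derivative $-\sum_j\Lambda((j,t),\omega)\nabla_{(j,t)}F(\omega)$. Adding the jumps gives the usual martingale representation

$$V_t(N)=V_s(N)+\int_{s<t_y\le t}\nabla_yF(N)\,[N(dy)-\Lambda(y,N)dy].\tag{1.6}$$

It holds for every configuration whose points after $s$ occur at distinct times.

Fix a level $a$, a site $x$ with $t_x=s\le a$, and a past $\omega=\omega_{<s}$. A *line* from $x$ is a sequence $\gamma=(x_0=x,x_1,\dots,x_\ell)$ whose times satisfy $t_0<\dots<t_{\ell-1}\le a<t_\ell$. Integration against $d\gamma$ means summing over $\ell\ge1$ and integrating over $x_1,\dots,x_\ell$.

Let $\mathbb P^\gamma$ be the law of the process with past $\omega$ and intensity $\Lambda(y,N+\delta_{x_{k-1}})$ for $t_{k-1}<t_y\le t_k$. The $x_k$ are not points of $N$, and *only one of them acts at any given time*. So Proposition 1.2 applies to $\mathbb P^\gamma$, uniformly in $\gamma$. Finally put

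$$W_\gamma=\prod_{k=1}^\ell\big[\Lambda(x_k,N+\delta_{x_{k-1}})-\Lambda(x_k,N)\big].$$

Then $|W_\gamma|\le\prod_kh(x_{k-1},x_k)$. The integral of this product over the lines ending at $y$ is at most $R(x,y)\mathbb 1_{\mathcal S_a}(y)$.

**Proposition 1.3.** *Let $F$ be a window function at $T$, and let $t_x=s\le a\le T-1$. Then*

$$\nabla_xF(\omega)=\int\mathbb E^\gamma\big[W_\gamma\,\nabla_{x_\ell}F(N)\big]\,d\gamma.\tag{1.7}$$

*Consequently, for $1<r\le2$, with norms taken under $\mathbb P_{s,\omega}$,*

$$|\nabla_xF(\omega)|\le C_r\int_{\mathcal S_{T-1}}R(x,y)\,\|\nabla_yF\|_r\,dy.\tag{1.8}$$

*Proof.* Let $\tilde{\mathbb P}$ be the law with past $\omega$ and intensity $\Lambda(y,N+\delta_x)$ after $s$. Since $F$ does not see the point $x$, we have $\tilde{\mathbb E}F=V_s(\omega+\delta_x)$. Taking the $\tilde{\mathbb P}$-expectation of (1.6) at $t=T$ gives

$$\nabla_xF(\omega)=\int_{t_y>s}\tilde{\mathbb E}\Big[\big(\Lambda(y,N+\delta_x)-\Lambda(y,N)\big)\nabla_yF(N)\Big]dy.$$

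The integrand depends only on $N_{<t_y}$. When $t_y\le a$, apply the same identity to $\nabla_yF(N_{<t_y})$, and iterate. After $\ell$ steps, the sequences that have not crossed $a$ contribute at most $Kp^\ell\sup|\nabla F|$. This proves (1.7).

For (1.8), take $a=T-1$ and apply Proposition 1.2 to $|\nabla_yF|$, which depends only on the points in $(t_y-1,t_y)$. ∎

## 2 Consequences for the network

We shall use the following classical inequality (see Marinelli & Röckner 2014). For $k\ge2$ and predictable $\beta$,

$$\mathbb E\Big|\int\beta\,(dN-\Lambda dy)\Big|^k\le C_k\,\mathbb E\Big[\Big(\int\beta^2\Lambda\,dy\Big)^{k/2}+\int|\beta|^k\Lambda\,dy\Big].\tag{2.1}$$

### 2.1 Dimension free decay of the influence of the past

**Proposition 2.1.** *Let $F$ be a bounded window function at $T$, let $s\le T-1$ and $1<r\le2$. For every past $\omega=\omega_{<s}$,*

$$\lambda\sum_i\big(\nabla_{(i,s)}F(\omega)\big)^2\le C_r\,p^{2(T-s)}\big(\mathbb E_{s,\omega}|F|^r\big)^{2/r}.$$

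*Proof.* Let $u$ be a nonnegative row vector with $|u|=1$, and put $c=uM_{T-1-s}$. By (1.1) and (1.8), $|c|\le Cp^{T-s}$ and

$$\sum_iu_i|\nabla_{(i,s)}F(\omega)|\le C_r\int_{\mathcal S_{T-1}}c_j\|\nabla_yF\|_r\,dy,\tag{2.2}$$

where $j$ is the node of $y$. Let $q\ge2$ be the conjugate of $r$, and set

$$\beta(y)=c_j\operatorname{sign}(\nabla_yF)\frac{|\nabla_yF|^{r-1}}{\|\nabla_yF\|_r^{r-1}},\qquad J=\int_{\mathcal S_{T-1}}\frac\beta\Lambda\,(dN-\Lambda dy),$$

with $0/0=0$. Then $\|\beta(y)\|_q\le c_j$. By (1.6) and the isometry for stochastic integrals, the integral in (2.2) equals $\mathbb E[FJ]$, which is at most $\|F\|_r\|J\|_q$.

Since $\Lambda\ge\lambda\ge1/K$, (2.1) and Minkowski's inequality give

$$\|J\|_q^q\le C_q\Big(\lambda^{-q/2}|c|^q+\lambda^{1-q}\sum_jc_j^q\Big)\le C_q\lambda^{-q/2}|c|^q.$$

It remains to take the supremum over $u$. ∎

### 2.2 Application to the cutoff window

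**Theorem 2.2.** *Assume (A1)–(A3). Let $\omega$ be any past, and put*

$$\mathcal Y=\sup_{t>0}\mathbb E_{0,\omega}Y_t+\sup_{t>0}\mathbb E_{0,\emptyset}Y_t.$$

*For all $a,w\ge0$,*

$$\big(1-\Delta_\omega(a)\big)\,\Delta_\omega(a+w)^2\le C\,\mathcal Y\,p^{2w}.\tag{2.3}$$

*Hence, for $0<\varepsilon<1/2$, the window $t_\omega(\varepsilon)-t_\omega(1-\varepsilon)$ is at most $C\log(\mathcal Y/\varepsilon)$. In particular:*

- *if $\phi_j\le K\lambda$ for all $j$, the window is at most $C\log(1/\varepsilon)$, for every $d$, $\lambda$ and $\omega$;*
- *with no upper bound on the $\phi_j$, the window from the empty past is at most $C\log(L_d/\varepsilon)$.*

*Proof.* We may assume $w\ge1$. Let $F$ be the indicator of an event of $(a+w,a+w+1]$ that attains $\Delta_\omega(a+w)$, and put $T=a+w+1$. The variable $U=V_{a+1}(N)$ depends only on the points in $(a,a+1]$. It has the same mean as $F$ under each of $\mathbb P_{0,\omega}$ and $\mathbb P_\pi$.

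By (1.6) and Proposition 2.1,

$$\operatorname{Var}_{0,\omega}U=\mathbb E_{0,\omega}\int_{0<t_y\le a+1}(\nabla_yF)^2\Lambda\,dy\le C\mathcal Y\int_{-\infty}^{a+1}p^{2(T-t)}dt\le C\mathcal Yp^{2w}.$$

The same bound holds under $\mathbb P_{s,\emptyset}$ for all $s<0$, and thus under $\mathbb P_\pi$. Applying (0.1) to $U$ gives (2.3).

If $a>t_\omega(1-\varepsilon)$, then (2.3) yields $\Delta_\omega(a+w)^2\le C\mathcal Yp^{2w}/\varepsilon$. This is at most $\varepsilon^2$ for $w=C\log(\mathcal Y/\varepsilon)$. Finally, $\mathcal Y\le2K$ in the first particular case, and $\mathcal Y\le CL_d$ in the second by (1.3). ∎

For fixed $p,K$ and intensities bounded by $K\lambda$, every sequence of networks and pasts with $t_\omega(1/2)\to\infty$ therefore has a cutoff.

### 2.3 Application to moments of conditional expectations

Taking $r$ close to 1 in Proposition 2.1 gives a substitute for hypercontractivity, which we need for nonlinear networks.

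**Proposition 2.3.** *Let $F$ be a window function at $T$ with values in $[0,1]$. Let $s\le t\le T-1$ and $k,q\ge2$. Under $\mathbb P_{s,\emptyset}$,*

$$\|V_t(N)\|_k\le2\,\mathbb EF+C_{k,q}\big(\sqrt{L_d}\;p^{T-t}\big)^q.$$

*Proof.* Let $r$ be the conjugate of $q$, and put $\xi_v=p^{T-v}Y_v^{1/2}V_v(N)^{1/r}$. Since $F^r\le F$, $Y_v\ge1$ and $\lambda\ge1/K$, Proposition 2.1 gives, for almost every $v\in[s,t]$,

$$\sum_j\Lambda((j,v),N)\,|\nabla_{(j,v)}F|^l\le C_{k,q}\,\xi_v^l,\qquad l\in\{2,k\}.$$

By Hölder's inequality, (1.3) and the martingale property,

$$\|\xi_v\|_k\le p^{T-v}\|Y_v\|_{kq/2}^{1/2}\|V_v\|_k^{1/r}\le C_{k,q}\sqrt{L_d}\,p^{T-v}\|V_t\|_k^{1/r}.$$

Now apply (2.1) to (1.6) and use Minkowski's inequality. The number $\chi=\|V_t\|_k$ satisfies $\chi\le\mathbb EF+\zeta\chi^{1/r}$, where $\zeta=C_{k,q}\sqrt{L_d}\,p^{T-t}$. So either $\chi\le2\mathbb EF$ or $\chi\le(2\zeta)^q$. ∎

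## 3 Applications to approximate simulation

From now on the initial past is empty. Let $F$ be a bounded window function at $T\ge1$. Formula (1.6), applied to the empty configuration, gives

$$\mathbb E_\pi F-\mathbb E_{0,\emptyset}F=\int_{-\infty}^0\Psi_s(F)\,ds,\qquad\Psi_s(F)=\sum_i\phi_i(0)\nabla_{(i,s)}F(\emptyset).\tag{3.1}$$

Indeed, for every window function, $\Psi_s(F)=-\partial_s\mathbb E_{s,\emptyset}F$ for almost every $s$.

With Proposition 2.1, this already yields $\Delta(a)\le C\sqrt n\,p^a$, inhibition being allowed. Counting the discrepancies in the basic coupling gives only $Cnp^a$. For excitatory networks, we can replace this upper bound by the actual location.

### 3.1 Burn-in time of an excitatory network

For $t>0$, let

$$b_j(t)=\mathbb E_\pi\Lambda((j,t),N)-\mathbb E_{0,\emptyset}\Lambda((j,t),N)$$

be the bias of node $j$. For $t\le0$, let $b_j(t)$ be its stationary rate. Put

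$$\sigma(t)^2=\frac1\lambda\sum_jb_j(t)^2,\qquad t_*=\inf\{t\ge0:\sigma(t)\le1\}.$$

By the monotone coupling, $b_j$ is nonnegative and nonincreasing, and $b_j(t)\le\sum_ib_i(t-1)H_{ij}$ for $t>0$. Hence

$$\sigma(t+w)\le Cp^w\sigma(t)\qquad(t,w\ge0).\tag{3.2}$$

**Theorem 3.1.** *Consider an excitatory network satisfying (A1)–(A3). Let $a\ge0$ and $0<\varepsilon<1/2$.*

1. *One has $(1-\Delta(a))\,\sigma(a+1)^2\le C\Delta(a)$, and*
$$t(1-\varepsilon)\ge t_*-C\log(1/\varepsilon).$$
2. *If the network is linear, then $\Delta(a+1)\le C\sigma(a)$, and*
$$t(\varepsilon)\le t_*+C\log(1/\varepsilon).$$
3. *In general, for $\theta>0$, $n\ge1$ and $w=\theta\log n$, one has $\Delta(a+w)\le C_\theta\,p^{w/2}(1+\sigma(a))$. Hence, uniformly over such networks as $n\to\infty$ with $p,K,\varepsilon$ fixed,*
$$t(\varepsilon)\le t_*+o(\log n).$$

*Proof.* In each case the bound on the burn-in time follows from the bound on $\Delta$ and (3.2).

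*Lower bound.* Take $F=\int f\,dN$, where $f(j,t)=b_j(a+1)\mathbb 1_{(a,a+1]}(t)$. Its means under $\mathbb P_\pi$ and $\mathbb P_{0,\emptyset}$ differ by at least $|b(a+1)|^2$. By Schur's test, $R$ has norm at most $C$ on $L^2(dx)$. So (1.3), (1.5) and (1.6) give $\operatorname{Var}F\le C\lambda|b(a+1)|^2$ under $\mathbb P_{s,\emptyset}$ for all $s\le0$. By Fatou's lemma, the same bound holds under $\mathbb P_\pi$. Assertion 1 follows from (0.1).

*The mass of the lines is bounded by the bias.* Fix $s<0$. For $y\in\mathcal S_a$, define a measure on configurations by

$$Q_{s,y}(f)=\sum_i\phi_i(0)\int_{\gamma:(i,s)\to y}\mathbb E^\gamma[W_\gamma f(N)].$$

Here the past is empty, the level is $a$, and we sum over the length and integrate over the intermediate sites of the line. The measure is nonnegative because the network is excitatory. Let $e_s(y)$ be its mass. By (1.7), every window function $F$ at a time $T\ge a+1$ satisfies

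$$\Psi_s(F)=\int_{\mathcal S_a}Q_{s,y}(\nabla_yF)\,dy.\tag{3.3}$$

Apply this to $F_j=N_j((a,a+1])$. By monotonicity, $\nabla_yF_j\ge0$ on $\mathcal S_a$, and $\nabla_yF_j\ge1$ if $y$ is on node $j$. So, for almost every $s$,

$$\int_a^{a+1}e_s(j,t)\,dt\le-\partial_s\mathbb E_{s,\emptyset}F_j=b_j(a-s)-b_j(a+1-s)\le b_j(a-s).\tag{3.4}$$

*Moments of the influence.* Let $w\ge1$ and $T=a+w+1$. Let $F$ be the indicator of an event of $(T-1,T]$ that attains $\Delta(a+w)$. Norms and expectations are now taken under $\mathbb P_{s,\emptyset}$. For $y=(j,t)\in\mathcal S_a$, apply (1.8) with $r=2$ and past $N_{<t}$. Minkowski's inequality gives

$$\|\nabla_yF\|_{2k}\le C\int_{\mathcal S_{T-1}}R(y,x)\,\big\|\mathbb E[(\nabla_xF)^2\mid N_{\le t}]\big\|_k^{1/2}dx.$$

The norm inside the integral is at most $2\mathbb E(\nabla_xF)^2+\eta$, where $\eta$ is as follows. If $k=1$, we take $\eta=0$. If $k\ge2$ and $w\ge2$, we take $\eta=C_{k,q}(\sqrt{L_d}\,p^w)^q$, by Proposition 2.3 applied to the window function $(\nabla_xF)^2$ at $t_x$.

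Define a nonnegative vector $v$ by

$$v_i^2=\int_{T-1}^T\big(2\mathbb E(\nabla_{(i,u)}F)^2+\eta\big)du.$$

Since $\lambda\int_{\mathcal S_{T-1}}\mathbb E(\nabla_xF)^2dx\le\operatorname{Var}F\le1/4$, we have $|v|^2\le(1+n\eta)/\lambda$. By (1.1) and the Cauchy–Schwarz inequality, the vector $c=CM_{w-1}v$ satisfies

$$\sup_{a<t\le a+1}\|\nabla_{(j,t)}F\|_{2k}\le c_j,\qquad|c|\le Cp^w\sqrt{(1+n\eta)/\lambda}.\tag{3.5}$$

*Linear case.* Here $W_\gamma$ is deterministic, so Proposition 1.2 gives

$$Q_{s,y}(|\nabla_yF|)\le Ce_s(y)\|\nabla_yF\|_2.$$

Take $k=w=1$. By (3.3)–(3.5),

$$|\Psi_s(F)|\le C\sum_jb_j(a-s)c_j\le C\sigma(a-s).$$

Integrating in (3.1) and using (3.2) proves assertion 2.

*Nonlinear case.* We may assume $w=\theta\log n\ge2$. By Proposition 1.2 and (1.1),

$$Q_{s,y}(|\nabla_yF|^k)\le C\lambda\sum_iR((i,s),y)\,\|\nabla_yF\|_{2k}^k\le C\lambda p^{a-s}\|\nabla_yF\|_{2k}^k.$$

For $k\geq2$, the inequalities of Hölder and Young then give

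$$\begin{aligned}Q_{s,y}(|\nabla_yF|)&\le e_s(y)^{1-1/k}\,(C\lambda p^{a-s})^{1/k}\,\|\nabla_yF\|_{2k}\\&\le C\Big(n^{1/(k-1)}e_s(y)+\frac{\lambda p^{a-s}}n\Big)\|\nabla_yF\|_{2k}.\end{aligned}$$

As $p^w=n^{-\theta\log(1/p)}$, we can choose $k,q\ge2$, depending only on $\theta$ and $p$, such that $n^{1/(k-1)}\le p^{-w/2}$ and $p^{qw}\le n^{-2}$. Since $L_d\le1+K\log(Kn)$, we then have $n\eta\le C_\theta$. By (3.3)–(3.5),

$$|\Psi_s(F)|\le C\Big(p^{-w/2}|b(a-s)|+\frac{\sqrt d\,\lambda\,p^{a-s}}n\Big)|c|\le C_\theta\,p^{w/2}\big(\sigma(a-s)+p^{a-s}\big).$$

Integrating over $s<0$ proves assertion 3. ∎

The time $t_*$ is of order $\log n$ under a mild condition. Suppose that, for some fixed $\kappa\in(0,1)$ and all $j$, the function $\phi_j$ has slope at least $\kappa$ on $\mathbb R_+$ and $\sum_i\int_\kappa^1h_{ij}\ge\kappa$. Then $\min_jb_j(t)\ge\kappa^2\min_jb_j(t-\kappa)$ for $t>0$. Together with (1.3) and (3.2), this gives

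$$\sqrt n\,\kappa^{2+2t/\kappa}\le\sigma(t)\le C\sqrt n\,p^t.$$

For all such networks, linear or not, $t(\varepsilon)/t_*\to1$ as $n\to\infty$, for every $\varepsilon\in(0,1)$.

### 3.2 Arbitrary reproduction measures on one node

We now drop (A1)–(A3) and take the setting of Reynaud-Bouret & Roy (2006). Ancestors arrive at rate $\lambda>0$. Each individual has children at delays given by a Poisson process of intensity $\mu$ (Hawkes & Oakes 1974). The measure $\mu$ on $(0,\infty)$ is atomless, has mass $p\in(0,1)$, and may be singular or have unbounded support. The distance $\Delta(a)$ compares, on $(a,\infty)$, the processes with ancestors on $\mathbb R_+$ and on $\mathbb R$. Put

$$\mathcal U=\sum_{\ell\ge0}\mu^{*\ell},\qquad\rho(t)=\mathcal U((t,\infty)),\qquad I(a)=\int_a^\infty\rho(t)^2dt.$$

The families of the ancestors born before 0 have mean density $\lambda\rho$.

Let $N_s^c$ be the cluster of an ancestor at $s$. For $f\ge0$, the variable $\int f\,dN_s^c$ has mean $u(s)=\int f(s+t)\,\mathcal U(dt)$. Iterating the variance formula for compound Poisson sums gives

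$$\mathbb E\Big(\int f\,dN_s^c\Big)^2=\int u(s+t)^2\,\mathcal U(dt).\tag{3.6}$$

**Theorem 3.2.** *For every such $\mu$ and all $\lambda>0$, $a\ge0$,*

$$\frac{\Delta(a)}{1-\Delta(a)}\ge\frac{(1-p)^3}4\,\lambda I(a),\qquad\Delta(a)^2\le\frac{\lambda\,[I(a)+a\rho(a)^2]}{(1-p)^2}.\tag{3.7}$$

*If $\mu$ is fixed and $I(0)<\infty$, there is a cutoff as $\lambda\to\infty$ if and only if*

$$\lim_{a\to\infty}I(\theta a)/I(a)=0\quad\text{for every }\theta>1.$$

*In that case $t(\varepsilon)\sim a_\lambda$ for all $\varepsilon\in(0,1)$, where $\lambda I(a_\lambda)=1$.*

*Proof. Lower bound.* Take $F=\int f\,dN$ with $f=\rho\mathbb 1_{(a,a']}$. The two means differ by $\lambda\|f\|_2^2$. By (3.6), each variance is at most $\lambda\|u\|_2^2/(1-p)\le\lambda\|f\|_2^2/(1-p)^3$. Apply (0.1) and let $a'\to\infty$.

*Upper bound.* For a cluster that meets $(a,\infty)$, call *head* the most recent common ancestor of its points in $(a,\infty)$. Here an individual counts among its own ancestors and descendants. The heads, marked by their trees of descendants, form a Poisson process that determines $N_{|(a,\infty)}$.

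An individual born at $y$ is a head exactly when three conditions hold:

- its strict ancestors are born by time $a$;
- their other children have no descendant after $a$;
- it is the head of its own tree.

Let $G_y$ be the law of a tree rooted at $y$, restricted to the third event, and let $g(y)$ be its mass. By Mecke's formula along the ancestral line, the marked heads have intensity $\nu^*(y)dy\,G_y$. Here $\nu^*$ is obtained by propagating the ancestor density $\nu$ through $\mu$, with a factor in $[0,1]$ at each strict ancestor for the first two conditions. These factors do not depend on $\nu$. So $\nu^*$ is linear in $\nu$, and $\nu\le\nu^*\le\nu*\mathcal U$.

Let $\nu_+^*$ and $\nu_-^*$ correspond to the ancestors on $\mathbb R_+$ and $\mathbb R_-$. Almost everywhere, $\nu_+^*\ge\lambda$ on $\mathbb R_+$ and $\nu_-^*\le\lambda\rho$. For $y\le a$, the third condition requires two children with descendants after $a$. The number of such children is Poisson with mean at most $\rho(a-y)$, so $g(y)\le\rho(a-y)^2/2$.

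The squared variation distance between two Poisson processes is at most the integral of the squared difference of the square roots of their intensities (Reiss 1993, Section 3.2; the $\sigma$-finite case follows by exhaustion). Therefore

$$\begin{aligned}\Delta(a)^2&\le\int\min\Big(\nu_-^*,\frac{(\nu_-^*)^2}{4\nu_+^*}\Big)g(y)\,dy\\&\le\frac{\lambda I(a)}{2(1-p)}+\frac\lambda8\int_0^a\rho(y)^2\rho(a-y)^2dy+\frac{\lambda I(a)}4,\end{aligned}$$

where the three terms come from $y\le0$, $0<y\le a$ and $y>a$.

Now $(1-p)\rho$ is the tail of a geometric sum of independent delays. Once a partial sum exceeds $y$, what remains is an independent copy of the whole sum. This gives the known inequality $(1-p)\rho(y)\rho(a-y)\le\rho(a)$ (Brown 1990), and (3.7) follows.

*The criterion.* For $\theta>1$ we have $(\theta-1)a\rho(\theta a)^2\le I(a)$. So (3.7) gives

$$\Delta(\theta a)^2\le C_\theta\lambda I(a).$$

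If the condition holds, then $\Delta(a_\lambda/\theta)\to1$ and $\Delta(\theta^2a_\lambda)\to0$ for every $\theta>1$. This is the cutoff at $a_\lambda$.

If it fails, there are $\theta>1$, $c>0$ and $a_k\to\infty$ with $I(\theta^2a_k)\ge cI(a_k)$. Choose $\lambda_k\to\infty$ such that $C_\theta\lambda_kI(a_k)=1/4$. Then $\Delta(\theta a_k)\le1/2$, while $\Delta(\theta^2a_k)$ stays bounded away from 0 by (3.7). For small $\varepsilon$, it follows that $t(\varepsilon)\ge\theta^2a_k$ and $t(1-\varepsilon)\le\theta a_k$, so there is no cutoff. ∎

In particular there is no cutoff when $\rho(t)\asymp t^{-\beta}$ with $\beta>1/2$. Some restriction on the memory is thus necessary in Theorem 2.2.

### 3.3 Comparison with the extinction time

Suppose that $\rho(t)\asymp e^{-\alpha t}$ on $\mathbb R_+$, for some $\alpha>0$. This holds for exponential kernels. It also holds whenever $\mu$ is supported in $[0,1]$, with $\alpha$ given by $\int e^{\alpha t}\mu(dt)=1$. Indeed $\rho$ and $e^{-\alpha t}$ are comparable on $[-1,0)$, and both solve $f(t)=\int f(t-u)\mu(du)$ for $t\ge0$.

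Call a linear network *balanced* with measure $\mu$ if $\phi_j(0)=\lambda$ for all $j$, and all row and column sums of $(h_{ij}(t))$ equal the density of $\mu$. Then $\sigma(t)=\sqrt n\,\rho(t)$ for $t>0$, and the sum of the coordinates is a one-node process with ancestor rate $n$. Let $T_e$ be the last birth in the families of the ancestors born before 0.

**Proposition 3.3.** *Fix $\varepsilon\in(0,1)$ and $\mu$ with $\rho(t)\asymp e^{-\alpha t}$, and let $n\to\infty$. For balanced networks satisfying (A1)–(A3) with fixed $p,K$,*

$$T_e=\frac{\log n}\alpha+O_{\mathbb P}(1),\qquad t(\varepsilon)=\frac{\log n}{2\alpha}+O(1).$$

*For one node with $\lambda=n$, the same holds without (A1)–(A3), with the last error replaced by $O(\log\log n)$.*

*Proof.* The estimates of $t(\varepsilon)$ follow from Theorems 3.1 and 3.2. Put $X_s=N_s^c((a,\infty))$. For $a\ge0$,

$$\mathbb P(T_e\le a)=\exp\Big(-n\int_{-\infty}^0\mathbb P(X_s>0)\,ds\Big).$$

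We have $\int_{-\infty}^0\mathbb EX_s\,ds=\int_a^\infty\rho\asymp e^{-\alpha a}$. By (3.6),

$$\int_{-\infty}^0\mathbb EX_s^2\,ds=\int_{\mathbb R}\rho(y)\rho(a-y)^2dy=O(e^{-\alpha a}).$$

The Markov and Cauchy–Schwarz inequalities give $\int_{-\infty}^0\mathbb P(X_s>0)ds\asymp e^{-\alpha a}$, which proves the estimate of $T_e$. ∎

At time $a=c\log n/\alpha$ with $1/2<c<1$, the bound $\mathbb P(T_e>a)$ therefore tends to 1, while the true simulation error tends to 0. No refinement of the tail of the extinction time could have given the burn-in time.

We have not treated networks with unbounded memory or with intensities that can vanish. In the presence of inhibition, we have bounded the window and the burn-in time but have not located the transition.
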